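# Exactly Unbiased Local Estimation of the Drift of Scalar Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper develops an exact finite sample theory for nonparametric estimation of the drift of a scalar diffusion from a continuous record. The process is nonexplosive, with a continuous drift and a positive, continuously differentiable diffusion function. Stationarity and mixing are not assumed.

We give a closed form estimator of a local average of the drift, weighted by a function of local time that vanishes where there are no data. At every time span, its error has mean zero and exactly the variance that it would have if the regressor were exogenous. If the process is recurrent and observation continues until the window is covered, the weight can be dropped.

For a unit diffusion function and a fixed time span, we prove that the estimator has uniformly minimum variance among unbiased estimators. In the same setting, no finite variance estimator of an unweighted average is unbiased.

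We also find the small bandwidth limit of the bias of trimmed local polynomial estimators. It is the same for all degrees and all smooth, symmetric, compactly supported kernels. For positive recurrent processes and long time spans, it gives a formula for spurious mean reversion.

## 1 Introduction.

This paper asks what the small sample bias of a nonparametric drift estimator is, and whether it can be removed.

Bandi and Phillips [4] showed that recurrence suffices for the limit theory of kernel estimators of a diffusion. Moloche [15] carried their theory over to local polynomials, with the aim of reducing the small sample bias. The bias reduced in this way is the smoothing bias, which disappears when the drift is a polynomial of the fitted degree. There is a second source of bias, because the noise that is being averaged also determines how long the process stays near each point. First order asymptotics do not detect it.

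The question matters in applications. Aït-Sahalia [3] and Stanton [21] found that the drift of the short term interest rate bends sharply at high rates. Chapman and Pearson [7] obtained similar shapes from simulated paths with a linear drift. Abhyankar and Basu [1] related the effect to conditioning on the observed range, and Fan and Zhang [10] reexamined the evidence with local linear methods.

The theory that we know of does not settle the question. For general recurrent diffusions there are rates of convergence (Loukianova and Loukianov [14]). Without ergodicity there are deviation inequalities (Spokoiny [20], and Delattre and Gaïffas [8] in discrete time). For parametric models there are approximate bias corrections (Phillips and Yu [16], Tang and Chen [22]). Sequential kernel estimators control the random denominator by ignoring the data that arrive after a threshold is reached (Galtchouk and Pergamenshchikov [11]).

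We obtain identities, for an estimator that uses the whole sample. Let $L^x$ be the semimartingale local time at the end $\tau$ of the record. When the support of a smooth function $\varphi$ has been well visited, our estimator of $\int\varphi\,\mu/\sigma^2\,dx$ is

$$
-\frac12\int\varphi'(x)\log L^x\,dx-\frac12\int\varphi(x)\,\frac{\operatorname{sgn}(X_0-x)+\operatorname{sgn}(X_\tau-x)}{L^x}\,dx. \tag{1}
$$

The first term is a logarithmic derivative of the occupation density, in the spirit of Banon [5]. The second pushes outward at every point that does not lie between the first and the last observation.

The results go in three directions. First, we compute the mean and the variance of the error exactly and construct an exactly normal randomized pivot. At a fixed time span this requires a weight that vanishes at unvisited points, but it does not require recurrence. Under recurrence, (1) itself is unbiased if the record is extended until the window is covered.

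Second, for $\sigma\equiv1$ and a fixed time span, we show that local time and the last observation form a complete sufficient statistic. Our estimator is therefore the best unbiased one. We also show that the weight cannot be avoided in this setting.

Third, we compute the bias that a trimmed local polynomial estimator retains as its bandwidth goes to zero. If the process has invariant density $f$ and distribution function $F$, this limit is

$$
\frac{1-2F(x)}{Tf(x)}+o(1/T)
$$

as the time span $T$ grows. It points toward the median and is large where $f$ is small, which is the pattern reported in [7].

The idea comes from Markov chains. Given the transition counts of a birth and death chain, the exits from a state occur in random order, except that the last one must point toward the final position (Whittle [24]). Leaving out that exit is the analog of Haldane's estimator [12] for inverse sampling. For Brownian motion, conditioning on local times was studied by Warren and Yor [23]. The white noise behind our Theorem 1 is that of Aïdékon, Hu and Shi [2], and we use the excursion filtration as in Rogers and Walsh [19]. Theorem 1 should be regarded as a form of these results adapted to statistical sampling schemes. Sufficiency of local time is used in Pokern, Stuart and van Zanten [17], and an asymptotic comparison with white noise is in Delattre and Hoffmann [9]. To our knowledge, the estimator, the completeness and optimality theorem, and the bias formulas are new.

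Section 2 contains the assumptions, the estimator and a result on local time. Section 3 treats a fixed time span, and section 4 treats recurrent processes. Proofs are in section 5.

## 2 Preliminaries.

The process $X$ takes values in an open interval $I$ and solves

$$
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dB_t,\qquad X_0=x_0 .
$$

**Assumption 1.** *The function $\mu$ is continuous, $\sigma$ is positive and continuously differentiable, and $X$ does not leave $I$ in finite time.*

Put $b=\mu/\sigma^2$. Let $L_t^x$ be the jointly continuous semimartingale local time, and write $L_t$ for the function $x\mapsto L^x_t$. The occupation density of [15] is $\overline L^x_t=L_t^x/\sigma^2(x)$. We use the occupation formula in the form

$$
\int_0^t k(L_s^{X_s},X_s)\,\sigma^2(X_s)\,ds=\int dx\int_0^{L_t^x}k(\ell,x)\,d\ell . \tag{2}
$$

By a change of variable and Girsanov's theorem, $X$ shares the following properties of Brownian motion. The support of $L_T$ is the range of the path up to $T$. The law of $X_T$ has no atoms. Almost surely, neither $x_0$ nor $X_T$ is an extreme of the path. Standard facts of stochastic calculus are taken from Revuz and Yor [18].

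**Assumption 2.**

i. *The function $\varphi$ is continuously differentiable, with compact support in $I$.*

ii. *The weight $w$ is twice continuously differentiable on $[0,\infty)$, $w(0)=0$, and $w'$ is bounded.*

The quantity to be estimated is

$$
\psi_t=\int\varphi(x)\,w(L_t^x)\,b(x)\,dx .
$$

In the leading case, $\varphi=\sigma^2K_h(\cdot-x)$ for a kernel $K$, where $K_h=h^{-1}K(\cdot/h)$, and $w=1$ on $[\varepsilon,\infty)$. Then $\psi_t$ is the usual smoothed drift $\int K_h(y-x)\mu(y)\,dy$ as soon as local time exceeds $\varepsilon$ throughout the window.

We now introduce the estimators. Let

$$
g(\ell)=w(\ell)/\ell,\qquad g(0)=w'(0),\qquad \Gamma(\ell)=\int_0^\ell g(r)\,dr,
$$

and define

$$
U_t^0=-\frac12\int\varphi'(x)\,\Gamma(L_t^x)\,dx+\int_{x_0}^{X_t}\varphi(x)\,g(L_t^x)\,dx,
$$

$$
U_t=U_t^0-\int\varphi(x)\operatorname{sgn}(X_t-x)\,(g-w')(L_t^x)\,dx. \tag{3}
$$

To interpret them, note that Itô's formula gives

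$$
\int_0^t\varphi(X_s)\,dX_s=-\frac12\int\varphi'(x)L_t^x\,dx+\int_{x_0}^{X_t}\varphi(x)\,dx. \tag{4}
$$

Thus $U^0$ divides the increments made at $x$ by the local time at $x$, multiplies by the weight, and then smooths. The last term of (3) is the bias correction. If $w=1$ on $[\varepsilon,\infty)$ and $L_t\ge\varepsilon$ on the support of $\varphi$, then (3) reduces to (1).

Unvisited points contribute nothing to (3). Since a continuous record reveals $\sigma$ on the visited range, $\sigma$ need not be known beforehand.

Finally, set

$$
Y_t=\int_0^t\varphi(X_s)\,w'(L_s^{X_s})\,dX_s,
$$

$$
\Sigma_t=\int\varphi^2(x)\int_0^{L_t^x}w'(\ell)^2\,d\ell\,dx,\qquad V_t=\int\varphi^2(x)\,\frac{w(L_t^x)^2}{L_t^x}\,dx,
$$

where the last integrand is zero when $L_t^x=0$. By the Cauchy–Schwarz inequality, $V_t\le\Sigma_t$.

In the leading case, $Y$ uses only the first $\varepsilon$ units of local time at each point. The next theorem shows that $U$ is its Rao–Blackwell improvement. Besides a fixed span $T>0$, we consider

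$$
\tau^*=\inf\Big\{t\ge T:\ \inf_{x\in J}L_t^x\ge\varepsilon\Big\},
$$

where $J\subset I$ is a compact interval and $\varepsilon>0$.

**Theorem 1.** *Under Assumptions 1–2, let $\tau=T$, or let $\tau=\tau^*$ if this time is almost surely finite. Given $(L_\tau,X_\tau)$, the variable $Y_\tau$ is normal with mean $U_\tau$ and variance $\Sigma_\tau-V_\tau$.*

## 3 Results: a fixed time span.

**Theorem 2.** *Under Assumptions 1–2, for every $T>0$,*

$$
E[U_T-\psi_T]=0,\qquad E[(U_T-\psi_T)^2]=E[V_T].
$$

*Moreover, for every real or purely imaginary $\lambda$,*

$$
E\exp\Big(\lambda(U_T-\psi_T)-\frac{\lambda^2}{2}V_T\Big)=1. \tag{5}
$$

These are the formulas that would hold in a regression with design density $L_T$ independent of the noise. Here they hold although the design is generated by the noise, and for transient processes as well as recurrent ones.

The theorem also gives the bias of the uncorrected estimator, at every bandwidth:

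$$
E[U^0_T-\psi_T]=E\int\varphi(x)\operatorname{sgn}(X_T-x)\,(g-w')(L_T^x)\,dx .
$$

For a vector $\varphi=(\varphi_1,\dots,\varphi_k)^\top$, define $U$ and $\psi$ by coordinates, and define $V$ with $\varphi\varphi^\top$ in place of $\varphi^2$.

**Corollary 1.** *Under Assumptions 1–2, suppose that $w(\ell)^2\le\ell/\varepsilon$ for all $\ell$. Let $v=\varepsilon^{-1}\int\varphi\varphi^\top dx$, and let $\xi$ be a standard normal vector independent of $X$. Then*

$$
U_T-\psi_T+(v-V_T)^{1/2}\xi\ \sim\ N(0,v).
$$

*In particular, under any nonnegative convex loss, the risk of $U_T-\psi_T$ is at most that of a $N(0,v)$ error.*

We turn to optimality, taking $I=\mathbb R$ and $\sigma\equiv1$. Let $\mathcal M$ be the class of bounded continuous drifts with $\limsup_{|x|\to\infty}\mu(x)\operatorname{sgn}(x)<0$. All of these give positive recurrent processes. A statistic is called square integrable if it has a finite second moment under at least one drift in $\mathcal M$.

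**Theorem 3.** *Let $I=\mathbb R$, $\sigma\equiv1$ and $T>0$.*

i. *(Completeness) A square integrable function of $(L_T,X_T)$ that has mean zero under every $\mu\in\mathcal M$ vanishes almost surely.*

ii. *(Optimality) Under Assumption 2, let $\widetilde U$ be a square integrable statistic of $(X_t)_{t\le T}$ with $E_\mu[\widetilde U-\psi_T]=0$ for all $\mu\in\mathcal M$. Then $E[\widetilde U\mid L_T,X_T]=U_T$. For every bounded continuous drift,*

$$
E_\mu[(\widetilde U-\psi_T)^2]=E_\mu[V_T]+E_\mu[(\widetilde U-U_T)^2],
$$

*and $U_T$ is at least as good as $\widetilde U$ under every nonnegative convex loss.*

One might hope to dispense with the weight by asking for unbiasedness given that the window has been visited. This is impossible, whatever event is used.

**Theorem 4.** *Let $I=\mathbb R$, $\sigma\equiv1$ and $T>0$. Let $\varphi\not\equiv0$ be continuous with compact support, and let $A$ be an event of positive probability determined by $(X_t)_{t\le T}$. No square integrable statistic $\widetilde U$ of $(X_t)_{t\le T}$ satisfies $E_\mu[\widetilde U\mid A]=\int\varphi\mu\,dx$ for all $\mu\in\mathcal M$.*

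Next we consider the continuous record version of the estimator in [15]. Let $K$ be a symmetric, continuously differentiable probability density supported in $[-1,1]$. With $P(u)=(1,u,\dots,u^p)^\top$, $e_0=(1,0,\dots,0)^\top$ and $u_t=(X_t-x)/h$, put

$$
\mathbf H_h=\frac1h\int_0^TK(u_t)P(u_t)P(u_t)^\top dt,\qquad \widehat\mu_h(x)=e_0^\top\mathbf H_h^{-1}\,\frac1h\int_0^TK(u_t)P(u_t)\,dX_t .
$$

The estimator is undefined when the window is not visited, so it has to be trimmed before it has a mean.

**Theorem 5.** *Under Assumption 1, fix $T>0$, $x\in I$ and $p\ge0$. Let $w$ be bounded, have three bounded continuous derivatives, and vanish on $[0,2\varepsilon]$ for some $\varepsilon>0$. Let $\Omega_h=\{\inf_{|y-x|\le h}L_T^y\ge\varepsilon\}$. Then*

$$
\lim_{h\downarrow0}E\big[w(L_T^x)\,1_{\Omega_h}\,(\widehat\mu_h(x)-\mu(x))\big]=\mathcal B_T(x),
$$

*where*

$$
\mathcal B_T(x)=\sigma^2(x)\,E\big[\operatorname{sgn}(X_T-x)\,(g-w')(L_T^x)\big].
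$$

The limit depends neither on $K$ nor on $p$. A higher degree does not reduce it, even when the drift is linear. It is removed by subtracting $\sigma^2(x)\operatorname{sgn}(X_T-x)(g-w')(L_T^x)$ from the trimmed estimator. Where the weight is constant and equal to one, this means replacing $\widehat\mu_h(x)$ by

$$
\widehat\mu_h(x)-\operatorname{sgn}(X_T-x)/\overline L_T^x .
$$

The correction also acts path by path. Above both $x_0$ and $X_T$, the uncorrected estimate of a primitive of $b$ is $\frac12\log L_T^x$, and the correction adds a primitive of $1/L_T^x$.

**Theorem 6.** *Under Assumption 1, let $M=\max_{t\le T}X_t$ and $\gamma>1/2$. Almost surely, for every $a\in(x_0\vee X_T,M)$, as $\delta\downarrow0$,*

$$
\frac12\log L_T^{M-\delta}\sim-\frac12\log\frac1\delta,\qquad \frac12\log L_T^{M-\delta}+\int_a^{M-\delta}\frac{dx}{L_T^x}=O\Big(\big(\log\tfrac1\delta\big)^\gamma\Big).
$$

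In this integrated sense, every such diffusion appears to have drift $-\sigma^2(x)/(2(M-x))$ near its sample maximum. The correction cancels the leading term. The minimum is symmetric.

The exact results concern a continuous record. With discrete data one replaces $L_T$ in (3) by a nonnegative estimate $\widehat L$. If $w''$ is bounded, then $\Gamma$, $g$ and $w'$ are Lipschitz, so the bias is at most a constant times $E\int_{\operatorname{supp}\varphi}|\widehat L^x-L_T^x|\,dx$. We do not study this discretization error further.

## 4 The recurrent case.

If $X$ is recurrent, local time diverges uniformly on compact sets, so $\tau^*$ is finite. Moreover $P[\tau^*=T]\to1$ as $T\to\infty$. Extending the record to $\tau^*$ is enough to escape Theorem 4.

**Theorem 7.** *Under Assumptions 1 and 2.i, let $X$ be recurrent and let $\varphi$ be supported in $J$. Let $U^*$ be the statistic (1) at $\tau=\tau^*$. Then, for all $T>0$ and $\varepsilon>0$,*

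$$
E[U^*]=\int\varphi(x)\frac{\mu(x)}{\sigma^2(x)}\,dx,\qquad \operatorname{Var}(U^*)=E[V^*],\qquad V^*=\int\frac{\varphi^2(x)}{L_{\tau^*}^x}\,dx .
$$

*The identity (5) and the conclusions of Corollary 1 hold with $U^*$, $\int\varphi b\,dx$ and $V^*$ in place of $U_T$, $\psi_T$ and $V_T$.*

The theorem covers null recurrent processes, and no regular variation is needed. Let

$$
\mathbf S=\int KPP^\top du,\qquad K^*(u)=e_0^\top\mathbf S^{-1}P(u)K(u),
$$

so that $K^*$ is the equivalent kernel of the local polynomial fit. If $\varphi=\sigma^2K_h^*(\cdot-x)$ and $\mu$ is a polynomial of degree at most $p$ on the window, then $E[U^*]=\mu(x)$ exactly. Also,

$$
V^*=\frac1h\int K^*(u)^2\,\frac{\sigma^2(x+hu)}{\overline L_{\tau^*}^{\,x+hu}}\,du ,
$$

which is the finite sample counterpart of the asymptotic variance in Theorem 7 of [15].

For positive recurrent processes, the bias of Theorem 5 has a simple form.

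**Corollary 2.** *Under Assumption 1, let $X$ be positive recurrent, with invariant density $f$ and distribution function $F$. Let $w(\ell)=w_0(\ell/T)$, where $w_0$ satisfies the conditions of Theorem 5 and equals one near $\sigma^2(x)f(x)$. Then*

$$
\lim_{T\to\infty}T\,\mathcal B_T(x)=\frac{1-2F(x)}{f(x)} .
$$

Here the bandwidth goes to zero before the time span goes to infinity. As an illustration, take a linear drift with invariant law $N(m,s^2)$, and put $z=(x-m)/s$. The limit equals

$$
-2s\,e^{z^2/2}\int_0^ze^{-u^2/2}\,du=-2s\Big(z+\frac{z^3}{3}+\frac{z^5}{15}+\cdots\Big).
$$

The first term adds $2/T$ to the apparent speed of mean reversion at the center. The others are spurious nonlinearities, and all of them point inward.

## 5 Proofs.

### 5.1 Proof of Theorem 1.

Put $Z_t=Y_t-U_t$ and $R_t=\Sigma_t-V_t$. Both are continuous in $t$. Since $\varphi$ may be multiplied by a constant, it suffices to show that

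$$
E[\Phi_\tau]=0,\qquad \Phi_t=\big(e^{iZ_t}-e^{-R_t/2}\big)\,G(L_t,X_t), \tag{6}
$$

for every bounded measurable $G$. By a monotone class argument, it is enough to treat $G$ that are bounded and continuous for the uniform norm.

*Step 1: Brownian motion at an inverse local time.* Let $X$ be Brownian motion. Fix $y\in\mathbb R$ and $\ell>0$, let $\rho=\inf\{t:L_t^y>\ell\}$, and write $L^x=L_\rho^x$. We prove (6) with $\rho$ in place of $\tau$.

Let $\mathcal E_x$ be generated by the process $X$ with the time spent above $x$ deleted. These σ-fields increase with $x$. By Tanaka's formula and Skorokhod's lemma, $\mathcal E_x$ is generated by the Dambis–Dubins–Schwarz Brownian motion of $\int1_{\{X\le x\}}dX$. Itô's representation theorem and a time change then show that every variable in $L^2(\mathcal E_x)$ has the form

$$
c+\int_0^\infty H_s1_{\{X_s\le x\}}\,dX_s \tag{7}
$$

with $H$ predictable; see [18, Section XI.2].

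For bounded Borel $k$ and $x\ge y$, set

$$
N_x^k=\int_0^\rho k(L_s^{X_s},X_s)\,1_{\{y<X_s\le x\}}\,dX_s .
$$

This variable is $\mathcal E_x$-measurable, because deleting the time above $x$ changes neither the local times below $x$ nor the increments that are integrated.

By the Ray–Knight theorems, the moments of $L^x$ are locally bounded in $x$. The Burkholder–Davis–Gundy inequality gives $E|N_{x'}^k-N^k_x|^4\le C|x'-x|^2$ locally, so $N^k$ has a continuous version.

For $x<x'$, the increment $N^k_{x'}-N^k_x$ is a square integrable stochastic integral carried by $\{X>x\}$. By Itô's product rule and (2), the same is true of

$$
(N^j_{x'}-N^j_x)(N^k_{x'}-N^k_x)-\int_x^{x'}dz\int_0^{L^z}(jk)(r,z)\,dr .
$$

Both are orthogonal to every variable (7). Hence the $N^k$ are continuous $(\mathcal E_x)$-martingales, with

$$
d\langle N^j,N^k\rangle_x=\int_0^{L^x}(jk)(r,x)\,dr\,dx. \tag{8}
$$

Write $N$ for the martingale with $k\equiv1$. As $X_\rho=y$, Tanaka's formula gives

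$$
L^x=\ell+2\int_y^x1_{\{z<x_0\}}\,dz+2N_x,\qquad d\langle N\rangle_x=L^x\,dx. \tag{9}
$$

After enlarging the space, $dN_x=\sqrt{L^x}\,d\beta_x$ for a Brownian motion $\beta$. By the Yamada–Watanabe theorem, $(L^x)_{x\ge y}$ is a function of $\beta$.

Now take $k(r,x)=\varphi(x)w'(r)$ and define

$$
Z_x^+=N_x^k-\int_y^x\varphi(z)\,g(L^z)\,dN_z .
$$

By (8),

$$
d\langle Z^+,N\rangle_x=\varphi\,\big(w(L^x)-g(L^x)L^x\big)\,dx=0,
$$

$$
d\langle Z^+\rangle_x=\varphi^2\Big(\int_0^{L^x}w'(r)^2dr-\frac{w(L^x)^2}{L^x}\Big)dx .
$$

So $Z^+$ is orthogonal to $\beta$, and its bracket is a function of $\beta$.

Let $\zeta$ be the first level at which this bracket reaches $n$. Stopped at $\zeta$, the process $\exp(iZ^++\frac12\langle Z^+\rangle)$ is a bounded martingale orthogonal to all stochastic integrals with respect to $\beta$. By Itô's representation theorem, its terminal value has conditional mean one given $\mathcal E_y$ and $\beta$. Letting $n\to\infty$, we get

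$$
E\big[e^{iZ^+_\infty}\,\big|\,\mathcal E_y,\,L\big]=e^{-\langle Z^+\rangle_\infty/2}. \tag{10}
$$

We next compute the integral in the definition of $Z^+$. Apply Itô's formula to $\varphi(x)\Gamma(L^x)$, using (9) and $rg'(r)=w'(r)-g(r)$:

$$
\begin{aligned}
\int_y^\infty\varphi\,g(L^x)\,dN_x={}&-\frac12\varphi(y)\Gamma(\ell)-\frac12\int_y^\infty\varphi'\,\Gamma(L^x)\,dx\\
&-\int_y^\infty\varphi\,g(L^x)1_{\{x<x_0\}}\,dx+\int_y^\infty\varphi\,(g-w')(L^x)\,dx .
\end{aligned}
$$

Apart from the first term, this is the contribution of $(y,\infty)$ to $U_\rho$.

Apply the same construction to $-X$ and $-\varphi(-\,\cdot)$. This gives an $\mathcal E_y$-measurable variable $Z^-_\infty$ for the levels below $y$, with boundary term $+\frac12\varphi(y)\Gamma(\ell)$. The two boundary terms cancel, so

$$
Z_\rho=Z^+_\infty+Z^-_\infty,\qquad R_\rho=\langle Z^+\rangle_\infty+\langle Z^-\rangle_\infty .
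$$

Using (10) and then its mirror image, we obtain $E[e^{iZ_\rho}\mid L]=e^{-R_\rho/2}$.

*Step 2: a fixed time, without drift.* Let $I=\mathbb R$ and $\mu=0$, with $\sigma$ bounded above and away from zero. Then $X$ is a time changed Brownian motion. Step 1 is invariant under this time change, so it applies at each $\rho=\rho(y,\ell)$.

For continuous $\eta$ with compact support, the occupation formula gives

$$
\int_0^\infty\eta(t)\,\Phi_t\,dt=\int\frac{dy}{\sigma^2(y)}\int_0^\infty\eta(\rho(y,\ell))\,\Phi_{\rho(y,\ell)}\,d\ell .
$$

Elapsed time is a function of local time, since $t=\int L_t^x\sigma^{-2}(x)\,dx$. Thus $\eta(\rho)$ can be absorbed in $G$, and the right side has mean zero. Fubini's theorem applies because $\Phi$ is bounded and $\eta$ is integrable. It follows that $E[\Phi_t]=0$ for almost every $t$. For continuous $G$ this extends to every $t$, and then to all bounded measurable $G$.

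*Step 3: the time $\tau^*$, without drift.* Keep the process of Step 2. Let

$$
C_t=\min\Big(\frac tT,\ \inf_{x\in J}\frac{L_t^x}{\varepsilon}\Big),\qquad C_t^n=-\frac1n\log\Big(e^{-nt/T}+\frac1{|J|}\int_Je^{-nL_t^x/\varepsilon}\,dx\Big).
$$

Both are continuous and nondecreasing, $C_t^n\to C_t$ for each $t$, and $-1\le C^n_t\le t/T$. By (2), $dC_t^n/dt$ is a function of $(L_t,X_t)$, bounded on bounded time intervals. Step 2 therefore gives

$$
E\int_0^\infty\eta(t)\,\chi(C_t)\,\Phi_t\,dC_t^n=0
$$

for continuous $G$ and continuous $\eta,\chi$ with compact support. Let $n\to\infty$ and then $\eta\uparrow1$. With $\tau_c=\inf\{t:C_t\ge c\}$, we get $\int_0^\infty\chi(c)E[\Phi_{\tau_c}]\,dc=0$. The map $c\mapsto\tau_c$ is left continuous and $\tau_1=\tau^*$. Hence (6) holds at $\tau^*$.

*Step 4: general coefficients.* Take a compact interval $J'\subset I$ whose interior contains $x_0$, $J$ and the support of $\varphi$. Let $P^0$ be the law of a process as in Step 2 whose diffusion function equals $\sigma$ on $J'$. Consider the event that $\tau\le n$ and that the path stays in the interior of $J'$ up to $\tau$. It is determined by $L_\tau$. On this event, the law of $X$ up to $\tau$ has density

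$$
\exp\Big(\int_0^\tau b(X_s)\,dX_s-\frac12\int b^2(x)L_\tau^x\,dx\Big) \tag{11}
$$

with respect to $P^0$. For smooth $b$, this density is a function of $(L_\tau,X_\tau)$ by (4). For continuous $b$ the same follows by approximation. The density and the indicator of the event can thus be absorbed in $G$. Let $n\to\infty$ and $J'\uparrow I$ to obtain (6). ∎

### 5.2 Proof of Theorem 2.

By (2), the drift part of $Y_T$ is $\psi_T$. Hence

$$
Y_T-\psi_T=\int_0^T\varphi(X_s)\,w'(L_s^{X_s})\,\sigma(X_s)\,dB_s .
$$

This martingale has bracket $\Sigma_T$, which is bounded because the integrand is bounded. Therefore

$$
E[Y_T-\psi_T]=0,\qquad E[(Y_T-\psi_T)^2]=E[\Sigma_T],\qquad E\,e^{\lambda(Y_T-\psi_T)-\lambda^2\Sigma_T/2}=1 .
$$

The variables $\psi_T$, $\Sigma_T$ and $V_T$ are functions of $L_T$. By Theorem 1, the conditional expectations of the three integrands given $(L_T,X_T)$ are

$$
U_T-\psi_T,\qquad (U_T-\psi_T)^2+\Sigma_T-V_T,\qquad e^{\lambda(U_T-\psi_T)-\lambda^2V_T/2}.
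$$

The three assertions follow. ∎

### 5.3 Proof of Corollary 1.

The condition on $w$ makes $v-V_T$ positive semidefinite. For $a\in\mathbb R^k$, apply (5) to $a^\top\varphi$ with $\lambda=i$. The characteristic function of the vector in the statement is then

$$
E\exp\Big(ia^\top(U_T-\psi_T)-\frac12a^\top(v-V_T)a\Big)=e^{-a^\top va/2}.
$$

The last assertion is Jensen's inequality conditionally on $X$. ∎

### 5.4 Proof of Theorem 3.

We first record an approximation. Fix $\mu_0\in\mathcal M$ and a bounded continuous $\mu$. Choose uniformly bounded $\mu_n\in\mathcal M$ equal to $\mu$ on $[-n,n]$. The likelihood ratios $dP_{\mu_n}/dP_{\mu_0}$ on $[0,T]$ are bounded in $L^4(P_{\mu_0})$. They equal $dP_\mu/dP_{\mu_0}$ on the paths that stay in $[-n,n]$, so they converge to it in $L^2$. Consequently, every $D\in L^2(P_{\mu_0})$ is $P_\mu$-integrable and

$$
E_{\mu_n}[D]\to E_\mu[D]. \tag{12}
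$$

*Part i.* Let $D$ be the function in the statement. By (12), it has mean zero under every bounded continuous drift. Write $E_0$ for expectation under Brownian motion. Taking constant drifts shows that $E_0[|D|e^{\kappa X_T}]<\infty$ for every $\kappa$.

Fix a continuous $q\ge0$ with compact support. For $\kappa>0$ and $\theta>0$, let $H$ solve

$$
H''=(\kappa^2+\theta q)H,
$$

with $H(x)=e^{\kappa x}$ to the left of the support of $q$. The function $r=H'/H$ satisfies $r'=\kappa^2+\theta q-r^2$. Hence $r\ge\kappa$ and $(r-\kappa)'\le\theta q-2\kappa(r-\kappa)$. It follows that $r$ is bounded and that

$$
1\le H(x)e^{-\kappa x}\le\exp\Big(\frac\theta{2\kappa}\int q\Big). \tag{13}
$$

Let $Q=\int_0^Tq(X_t)\,dt$, which is bounded. By (4) and (11), the likelihood ratio of the drift $r$ with respect to Brownian motion is a constant times $H(X_T)e^{-\theta Q/2}$. Thus

$$
E_0\big[D\,H(X_T)\,e^{-\theta Q/2}\big]=0. \tag{14}
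$$

We claim that $E_0[DQ^n\mid X_T]=0$ for all $n\ge0$. Suppose this holds for all smaller exponents. We may then subtract from $e^{-\theta Q/2}$ in (14) the terms of degree less than $n$ in its Taylor series. Divide by $\theta^n$ and let $\theta\downarrow0$. By (13) and dominated convergence,

$$
E_0[DQ^ne^{\kappa X_T}]=0\qquad\text{for all }\kappa>0 .
$$

Uniqueness of Laplace transforms proves the claim.

Summing the exponential series gives

$$
E_0\Big[D\,\chi(X_T)\exp\Big(-\int q(x)L_T^x\,dx\Big)\Big]=0
$$

for all bounded measurable $\chi$ and all $q$ as above. These test variables are closed under products and generate the σ-field of $(L_T,X_T)$. Hence $D=0$.

*Part ii.* The likelihood ratios are functions of $(L_T,X_T)$, so $E[\widetilde U\mid L_T,X_T]$ does not depend on the drift. The variable $\psi_T$ is bounded, so $U_T$ is square integrable by Theorem 2. By the same theorem, $E[\widetilde U\mid L_T,X_T]-U_T$ has mean zero throughout $\mathcal M$, and part i shows that it vanishes. For each drift, $\psi_T$ is a function of $L_T$. The remaining assertions follow by conditioning on $(L_T,X_T)$. ∎

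### 5.5 Proof of Theorem 4.

We use the drifts $\mu_c(x)=\tanh(x+c)$, whose laws are mixtures of those of Brownian motions with drifts $\pm1$; see Benjamini and Lee [6]. The likelihood ratio of $\mu_c$ with respect to Brownian motion is a constant times $\cosh(X_T+c)$.

Suppose that $\widetilde U$ exists. By (12), applied to $\widetilde U1_A$ and to $1_A$, conditional unbiasedness extends to every $\mu_c$. Therefore

$$
\int\varphi(x)\tanh(x+c)\,dx=\frac{E_0[\widetilde U\cosh(X_T+c);A]}{E_0[\cosh(X_T+c);A]}=\alpha_0+\alpha_1\tanh(c+c_0)
$$

for some constants $\alpha_0,\alpha_1,c_0$. Indeed, the numerator and the denominator are linear combinations of $e^c$ and $e^{-c}$, and the denominator has positive coefficients.

Differentiate in $c$ and take Fourier transforms. The transform of $\cosh^{-2}$ has no real zeros, so the transform of $\varphi$ has constant modulus $|\alpha_1|$. By the Riemann–Lebesgue lemma, $\alpha_1=0$. Then $\varphi\equiv0$, a contradiction. ∎

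### 5.6 Proof of Theorem 5.

Take $x=0$ and drop the subscript $T$ from local time. Put

$$
\delta(y)=L^y-L^0,\qquad \delta^*=\sup_{|y|\le h}|\delta(y)|,\qquad \delta_h(u)=\delta(hu)/\sqrt h .
$$

*Step 1: increments of local time.* Apply the Itô–Tanaka formula to $|\cdot-y|$ times a smooth cutoff with compact support in $I$. For $y$ near zero, this bounds $L^y$ by a constant plus the absolute value of a martingale with bounded bracket. So all moments of $L^y$ are bounded near zero.

For $y<z$ near zero, Tanaka's formula gives

$$
L^z-L^y=2\int_0^T1_{\{y<X_t\le z\}}\,\sigma(X_t)\,dB_t+O(z-y), \tag{15}
$$

where the remainder is of this order in every $L^r$. The Burkholder–Davis–Gundy inequality and Kolmogorov's criterion, applied to $\delta_h$, yield $\|\delta^*\|_r=O(\sqrt h)$ for every $r$.

Let $c(u,v)=\min(|u|,|v|)1_{\{uv>0\}}$. We claim that for every bounded random variable $\Psi$ and $u,v\in[-1,1]$,

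$$
E[\Psi\,\delta_h(u)\delta_h(v)]\to4E[\Psi L^0]\,c(u,v). \tag{16}
$$

By (15), we may replace $\delta_h(u)$ and $\delta_h(v)$ by the terminal values of two martingales, bounded in every $L^r$, whose bracket converges in $L^1$ to $4L^0c(u,v)$. Their product minus their bracket is $\int_0^T\Theta_h\,dB$. Here $E\int\Theta_h^2dt$ is bounded, and $\Theta_h=0$ when $|X_t|>h$. Let $\int\Xi\,dB$ be the projection of $\Psi$ on the stochastic integrals with respect to $B$. Then

$$
\Big|E\Big[\Psi\int_0^T\Theta_h\,dB\Big]\Big|\le C\Big(E\int_0^T\Xi_t^2\,1_{\{|X_t|\le h\}}\,dt\Big)^{1/2}\to0,
$$

which proves (16).

*Step 2: expansion of the estimator.* Let $k_h(y)=h^{-1}(KP)(y/h)$. By (4),

$$
\mathbf m:=\int_0^Tk_h(X_t)\sigma(X_t)\,dB_t=-\frac12\int k_h'\,\delta\,dy+\int_{x_0}^{X_T}k_h\,dy-\int k_h\,b\,L^y\,dy. \tag{17}
$$

In every $L^r$, the first term on the right is $O(h^{-1/2})$ and the other two are $O(1)$.

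On $\Omega_h$ the matrix $\mathbf H_h^{-1}$ is bounded. Also, $P[\delta^*>\varepsilon]$ goes to zero faster than any power of $h$, and $w(L^0)=0$ unless $L^0\ge2\varepsilon$. We may therefore replace $\Omega_h$ by $\{\delta^*\le\varepsilon\}$.

On $\{\delta^*\le\varepsilon,\ L^0\ge2\varepsilon\}$, local time lies between $L^0/2$ and $3L^0/2$ throughout the window. By continuity of $\mu$,

$$
\widehat\mu_h(0)-\mu(0)=e_0^\top\mathbf H_h^{-1}\mathbf m+o(1)
$$

uniformly on this event. Put $\mathbf D=\int KPP^\top\delta(hu)\,du$. Then $\sigma^2(0)\mathbf H_h=L^0\mathbf S+\mathbf D+O(hL^0)$, and so

$$
\sigma^{-2}(0)\,\mathbf H_h^{-1}=\frac{\mathbf S^{-1}}{L^0}-\frac{\mathbf S^{-1}\mathbf D\,\mathbf S^{-1}}{(L^0)^2}+O\big((\delta^*)^2+h\big).
$$

The remainder multiplied by $\mathbf m$ is $O(\sqrt h)$ in $L^1$. Use (17) in the second term and remove the indicator again. The expectation in the theorem, divided by $\sigma^2(0)$, becomes

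$$
E\big[g(L^0)\,e_0^\top\mathbf S^{-1}\mathbf m\big]+\frac12\iint\Lambda(u,v)\,E\Big[\frac{g(L^0)}{L^0}\,\delta_h(u)\delta_h(v)\Big]du\,dv+o(1), \tag{18}
$$

where

$$
\Lambda(u,v)=K^*(u)\,\frac{\partial}{\partial v}\big[P(u)^\top\mathbf S^{-1}P(v)K(v)\big].
$$

Symmetry of $K$ implies that $K^*$ is even and that $\Lambda(-u,-v)=-\Lambda(u,v)$. On the other hand $c(-u,-v)=c(u,v)$. By (16) and dominated convergence, the double integral in (18) tends to zero.

*Step 3: the remaining term.* Apply Theorem 2 with $\varphi=K_h^*=e_0^\top\mathbf S^{-1}k_h$, which integrates to one. In (3), expand

$$
\Gamma(L^y)=\Gamma(L^0)+g(L^0)\delta(y)+\tfrac12g'(L^0)\delta(y)^2+O(|\delta(y)|^3).
$$

The constant contributes nothing, and the cubic term contributes $O(\sqrt h)$ in $L^1$. Comparing with (17), and using $P[X_T=0]=0$, we find that in $L^1$

$$
\begin{aligned}
U_T-\psi_T={}&g(L^0)\,e_0^\top\mathbf S^{-1}\mathbf m-\frac14g'(L^0)\int(K^*)'(u)\,\delta_h(u)^2\,du\\
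&-\operatorname{sgn}(X_T)\,(g-w')(L^0)+o(1).
\end{aligned}
$$

The left side has mean zero. The mean of the second term on the right tends to zero by (16), because $(K^*)'$ is odd. Hence the first term of (18) converges to $E[\operatorname{sgn}(X_T)(g-w')(L^0)]$. ∎

### 5.7 Proof of Theorem 6.

By Step 4 of section 5.1, we may assume that $X$ is a time changed Brownian motion. Consider first the time $\rho(y,\ell)$ with $y>x_0$, and let $M$ be the maximum up to that time.

By (9), $dL^x=2\sqrt{L^x}\,d\beta_x$ for $x\ge y$, until $L$ reaches zero at $M$. In the clock $u=\int_y^xdz/L^z$, Itô's formula gives

$$
\log L^x=\log\ell+2\widetilde\beta_u-2u
$$

for a Brownian motion $\widetilde\beta$. In particular $u\to\infty$ as $x\uparrow M$, and

$$
M-x=\ell\int_u^\infty e^{2\widetilde\beta_v-2v}\,dv .
$$

We may take $\gamma<1$. Since $\widetilde\beta_v=O(v^\gamma)$, we have $\log(M-x)\sim-2u$ and $\frac12\log L^x+u=O(u^\gamma)$. This proves both assertions at $\rho(y,\ell)$, simultaneously for all rational $y>x_0$ and $\ell>0$.

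Now return to time $T$. Choose rationals with $x_0\vee X_T<y<y'<M$, and let $t'$ be the last visit to $y'$ before $T$. The path crosses $y$ between $t'$ and $T$, so there is a rational $\ell\in(L^y_{t'},L_T^y)$. The local times above $y'$ are the same at $\rho(y,\ell)$ and at $T$, which gives the result. ∎

### 5.8 Proof of Theorem 7.

Choose $w$ satisfying Assumption 2 with $w=1$ on $[\varepsilon,\infty)$. Since $L_{\tau^*}\ge\varepsilon$ on $J$,

$$
U_{\tau^*}=U^*,\qquad\psi_{\tau^*}=\int\varphi b\,dx,\qquad V_{\tau^*}=V^* .
$$

At all times, the bracket $\Sigma_t$ is bounded by the constant $\int\varphi^2dx\int_0^\varepsilon w'(\ell)^2d\ell$. Optional stopping therefore gives the three identities for $Y-\psi$ in section 5.2 at $\tau^*$. Condition on $(L_{\tau^*},X_{\tau^*})$ and apply Theorem 1 as before. Finally, $L_{\tau^*}\ge\varepsilon$ on $J$ implies $V^*\le v$, which is all that section 5.3 requires. ∎

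### 5.9 Proof of Corollary 2.

With $\ell_T=L_T^x/T$,

$$
T\,\mathcal B_T(x)=\sigma^2(x)\,E\Big[\operatorname{sgn}(X_T-x)\Big(\frac{w_0(\ell_T)}{\ell_T}-w_0'(\ell_T)\Big)\Big].
$$

For a positive recurrent diffusion, $\ell_T\to\sigma^2(x)f(x)$ almost surely, and the law of $X_T$ converges to the invariant law; see Itô and McKean [13]. The factor in parentheses is bounded and converges to $1/(\sigma^2(x)f(x))$. Also $E[\operatorname{sgn}(X_T-x)]\to1-2F(x)$. The result follows. ∎
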